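\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\PP}{\mathbb P}
\newcommand{\tp}{{\mathsf T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[H\"older Exponents of Solution Paths]{H\"older Exponents of Solution Paths of Least Squares over the Spectral Ball and of Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let the data of a least squares problem depend analytically on a parameter $t$. We ask how slowly the solution of least norm can approach its limit as $t\downarrow0$. Over a Euclidean ball the worst H\"older exponent is $\frac13$. Over the spectral norm ball of $n\times k$ matrices, $n\ge k\ge16$, we prove that it lies between $(17n/k)^{-k(k+1)/2}$ and $2^{-k\min\{k,\sqrt n\}/64}$. It is therefore $2^{-k^{2+o(1)}}$ when $n$ is at least $k^2$ and polynomial in $k$, although the solution set is upper H\"older continuous with exponent $2^{-O(k)}$. The same construction gives semidefinite programs of order $d$ whose solutions converge with exponent $2^{-\Omega(d^{3/2})}$, far below the exponent $2^{-(d-1)}$ of Sturm's error bound. For convex quadratic programs with $m$ scalar quadratic constraints, we list all denominators that can occur in the Puiseux expansion of the solution of least norm. The largest is $3^m$.
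\end{abstract}
\maketitle

\section{Introduction}

Consider the parametric least squares problem
\begin{equation}\label{eq:ls}
\min_{X\in\R^{n\times k}}\ \tfrac12\norm{\mathcal A(t)X-b(t)}^2\qquad\text{s.t.}\quad\norm X_2\le1,
\end{equation}
where $n\ge k$, $\norm\cdot_2$ is the spectral norm, and the linear map $\mathcal A(t):\R^{n\times k}\to\R^l$ and the vector $b(t)$ are analytic at $t=0$. No rank condition is imposed. The feasible set is the convex hull of the Stiefel manifold. For $k=1$ it is the Euclidean ball.

For $k=1$, Wang and Hu \cite{WH1} show that the solution set is upper H\"older continuous in the data with exponent $\frac13$. They use a H\"olderian form of Robinson's implicit function theorem \cite{Rob} and a Puiseux expansion of the multiplier. Earlier, Jiang and Li \cite{JL} obtained an error bound with exponent $\frac14$ for the trust region subproblem. Such estimates measure the distance to a solution \emph{set}. For several constraints their exponents are governed by the theorems of Wang and Pang \cite{WP} and Sturm \cite{St}. In particular, a feasible linear matrix inequality of order $d$ has a local error bound with exponent $2^{-(d-1)}$.

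An algorithm, however, follows one solution. In variable projection \cite{GP}, for example, a selection of the solution mapping is evaluated along a search curve on which the rank may drop. This is why \cite{WH1} asks for selections with good properties, and it also proposes quadratically constrained programs and matrix manifolds as the next cases. The sequel \cite{WH2} shows that continuous selections in all the data need not exist. Along an analytic curve the situation is better: the solution of least norm is a convergent series in $t^{1/N}$ for some $N$. Expansions of this kind are classical \cite{AFH}. The question is how large $N$ can be, and how slow the convergence can be. For eigenvalues of symmetric matrices the answer is Rellich's theorem, $N=1$ \cite{Ka}.

The closest earlier results concern one particular curve, the central path of a semidefinite program of order $d$. Basu and Mohammad-Nezhad show that it converges with exponent at least $2^{-O(d^2)}$ \cite{BM1} and that $N\le2^{O(d^4)}$ \cite{BM2}. Weighted paths are treated in \cite{MST}. Bounds of this type come from algebraic degrees \cite{NR,NRS}. The slow examples known to us are chains of squarings, which spend one row of the matrix on each step and give $2^{-\Theta(d)}$. One might therefore expect that convexity always keeps $\log N$ linear in the order of the matrix, as it does for error bounds. We show that this is true for scalar quadratic constraints and false for matrix constraints.

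The contributions are the following.
\begin{enumerate}
\item The worst exponent of \eqref{eq:ls} is $2^{-k^{2+o(1)}}$ when $k^2\le n\le k^{O(1)}$ (Theorem~\ref{thm:main}). Thus the degree bound is attained up to a logarithmic factor in the exponent. The slow examples are slow for every selection.
\item There are explicit semidefinite programs of order $d$, with polynomial data, whose solutions converge with exponent $2^{-\Omega(d^{3/2})}$ (Theorem~\ref{thm:sdp}).
\item For a convex quadratic objective with $m$ convex quadratic constraints and any linear constraints, we determine the possible values of $N$ (Theorem~\ref{thm:qcqp}). They do not exceed $3^m$, whatever the dimension.
\end{enumerate}
The first two results rest on one construction. We build a convex chain in which almost every step extracts a fourth root, and we pack it into a matrix inequality so that each step uses only a few \emph{entries}.

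Section~\ref{sec:pre} collects facts on Puiseux series. Section~\ref{sec:ball} treats the spectral ball, and Section~\ref{sec:other} the other two classes. Section~\ref{sec:con} records what remains open.

\section{Preliminary}\label{sec:pre}

\subsection{Notations}
We write $[q]=\{1,\dots,q\}$. The Euclidean or Frobenius inner product and norm are $\inner{\cdot,\cdot}$ and $\norm\cdot$, and $\preceq$ is the semidefinite order. The relation $f\sim g$ means $f/g\to1$ as $t\downarrow0$. ``For small $t$'' means for all $t$ in some interval $(0,\delta)$.

\subsection{Puiseux series}
Let $\PP$ be the field of real convergent Puiseux series $z=\sum_{j\ge j_0}z_jt^{j/N}$. It is ordered by the sign of the leading coefficient, and $\ord z$ denotes the least exponent that occurs in $z$. For a group $\Gamma=\frac1N\Z$, let $\PP_\Gamma$ be the subfield of series with exponents in $\Gamma$. Data that are analytic at $0$ lie in $\PP_\Z$.

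The \emph{index} $\ind z$ of a vector or matrix $z$ over $\PP$ is the least common denominator of its exponents. If $z$ is bounded and $N=\ind z$, then $z$ is an analytic function of $t^{1/N}$. It then extends to a H\"older continuous function of exponent $1/N$ on some interval $[0,\delta]$. We call $\ord(z-z(0^+))\ge1/N$ the \emph{exponent} of $z$.

\begin{lemma}[Transfer]\label{lem:transfer}
A first-order statement about ordered fields, with parameters in $\PP$, holds in $\PP$ if and only if it holds in $\R$ for small $t$.
\end{lemma}
\begin{proof}
By Puiseux's theorem \cite{Fi}, the complex convergent Puiseux series form an algebraically closed field, so $\PP$ is real closed. By quantifier elimination \cite{BCR}, the statement is equivalent, in every real closed field, to a fixed combination of sign conditions on polynomials in the parameters. The sign of an element of $\PP$ is its sign for small $t$.
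\end{proof}

In particular, a semialgebraic function of analytic data has its entries in $\PP$. This applies to the solution of least norm of each problem below. The next lemma lets us regularize a problem when we bound its index.

\begin{lemma}\label{lem:reg}
Let $x$ be a semialgebraic function of data in $\PP_\Z$. Let $x_{\epsilon_1,\dots,\epsilon_s}$ be a semialgebraic function of the same data and of $\epsilon_1,\dots,\epsilon_s>0$. Suppose that $x=\lim_{\epsilon_1\downarrow0}\cdots\lim_{\epsilon_s\downarrow0}x_{\epsilon_1,\dots,\epsilon_s}$ for each small $t$. Then there are positive integers $M_i$ such that $\ind x$ divides the index of $x_{t^{M_1},\dots,t^{M_s}}$.
\end{lemma}
\begin{proof}
Choose $M$ so that the exponents of $x$ below $M$ already have least common denominator $\ind x$. The limit relation is a first-order statement, so it holds in $\PP$. Every positive element of $\PP$ exceeds all high powers of $t$. We can therefore choose $M_1,\dots,M_s$ in turn so that $\norm{x_{t^{M_1},\dots,t^{M_s}}-x}<t^M$. The two series then agree in all terms with exponent below $M$.
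\end{proof}

\section{Explicit Exponents over the Spectral Ball}\label{sec:ball}

\subsection{Main Theorem}
Let $X(t)$ be the solution of \eqref{eq:ls} of least Frobenius norm. Let $\alpha(n,k)$ be the infimum of its exponent over all $l$ and all analytic data.

\begin{theorem}\label{thm:main}
Let $n\ge k\ge1$.
\begin{enumerate}[label=(R\arabic*)]
\item For all analytic data, $\ind X\le(17n/k)^{k(k+1)/2}$.
\item Let $p,q\ge1$ be integers with $k\ge2pq+1$ and $n\ge q^2+2pq+1$. There are data, polynomial in $t$, such that every choice of optimal solutions $\tilde X(t)$ satisfies
\[
\tilde X_{nk}(t)\sim t^\theta,\qquad\theta=2^{-pq(2q-1)}.
\]
\end{enumerate}
Consequently, for $n\ge k\ge16$,
\begin{equation}\label{eq:two}
\frac k{64}\min\{k,\sqrt n\}\ \le\ \log_2\frac1{\alpha(n,k)}\ \le\ \frac{k(k+1)}2\log_2\frac{17n}k .
\end{equation}
\end{theorem}

\begin{remark}
\begin{enumerate}[label=(\arabic*)]
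\item For odd $k\ge3$ and $n\ge(k+1)^2/4$, the choice $p=1$, $q=(k-1)/2$ gives $\alpha(n,k)\le2^{-(k-1)(k-2)/2}$. For $k=1$ and $n\ge2$, Theorem~\ref{thm:qcqp} gives $\alpha(n,1)=\frac13$.
\item The solution \emph{set} is far more stable, by a standard use of Sturm's theorem \cite{St}. Let $f_0$ be the objective at fixed data $(\mathcal A_0,b_0)$. Its solution set $\mathcal S_0$ is the intersection of the ball with an affine space $\{\mathcal A_0X=y_0\}$. The ball is given by $\left[\begin{smallmatrix}I_n&X\\X^\tp&I_k\end{smallmatrix}\right]\succeq0$. This matrix always has rank at least $n$, so facial reduction takes at most $k$ steps, and the error bound holds with exponent $2^{-k}$. Let $X$ be optimal for data at a small distance $\epsilon$, and put $D=\dist(X,\mathcal S_0)$. Then
\[
cD^{2^{k+1}}\le\tfrac12\norm{\mathcal A_0X-y_0}^2\le f_0(X)-\min f_0\le C\epsilon D.
\]
Hence the solution set is upper H\"older continuous with exponent $1/(2^{k+1}-1)$, which for $k=1$ is the exponent of \cite{WH1}. The slow motion in (R2) takes place \emph{along} $\mathcal S_0$, where an error bound cannot detect it.
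\end{enumerate}
\end{remark}

\subsection{Technical Lemmas}
Fix $p,q\ge1$ and put $T=pq^2$. Divide the steps $\nu=1,\dots,T$ into $pq$ consecutive blocks of length $q$. For $y\in\R^T$ and $0<t<1$, define
\[
\sigma_\nu=r_\nu-y_\nu^2,\qquad
r_\nu=\begin{cases}
t^9,&\nu=1,\\
\sigma_{\nu-1},&\nu\text{ is not first in its block},\\
t^{4\nu+4}y_{\nu-1},&\nu>1\text{ is first in its block}.
\end{cases}
\]
On the set $\mathcal D=\{y:\sigma_\nu>0\text{ for all }\nu\}$, define
\[
\Phi(y)=\sum_{\nu=1}^T\Big(\frac{w_\nu^2}{\sigma_\nu}-2c_\nu y_\nu\Big),\qquad w_\nu=t^{9\nu+8},\quad c_\nu=t^{6\nu}.
\]
The linear term drives $y_\nu^2$ up to nearly all of its budget $r_\nu$. The remainder $\sigma_\nu$ then settles near a monomial in $t$ times $r_\nu^{1/4}$.

\begin{lemma}[The chain]\label{lem:chain}
For small $t$, the function $\Phi$ has a unique minimizer $y^*$ on $\mathcal D$. It satisfies $t^{-4T}y_T^*\sim t^\theta$ with $\theta=2^{-pq(2q-1)}$, and $w_\nu^2/\sigma_\nu(y^*)\to0$ for all $\nu$.
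\end{lemma}
\begin{proof}
Each $\sigma_\nu$ is concave in $y$, and strictly concave on every segment on which $y_\nu$ varies. So $\mathcal D$ is open and convex, and $\Phi$ is strictly convex. It suffices to find a critical point.

Let $\pi_\nu$ be the sum of $w_{\nu'}^2/\sigma_{\nu'}^2$ over the steps $\nu'\ge\nu$ in the block of $\nu$. Then
\begin{equation}\label{eq:grad}
\frac{\partial\Phi}{\partial y_\nu}=2y_\nu\pi_\nu-2c_\nu-t^{4\nu+8}\pi_{\nu+1},
\end{equation}
where the last term is present only if $\nu<T$ is last in its block. In the three cases of the definition of $r_\nu$, put $\theta_1=\frac12$, $\theta_\nu=\theta_{\nu-1}/4$ and $\theta_\nu=\theta_{\nu-1}/2$, respectively. Introduce unknowns $u_\nu,v_\nu$ by
\[
y_\nu=t^{4\nu+\theta_\nu}u_\nu,\qquad\sigma_\nu=t^{8\nu+8+\theta_\nu/2}v_\nu .
\]
Dividing $y_\nu^2+\sigma_\nu=r_\nu$ by $t^{8\nu+2\theta_\nu}$ gives, in the same three cases,
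\begin{equation}\label{eq:A}
u_\nu^2+t^{8-3\theta_\nu/2}v_\nu=1,\quad v_{\nu-1},\quad u_{\nu-1}.
\end{equation}
Moreover $w_\nu^2/\sigma_\nu^2=t^{2\nu-\theta_\nu}v_\nu^{-2}$. After division by $2c_\nu$, the vanishing of \eqref{eq:grad} reads
\begin{equation}\label{eq:B}
u_\nu v_\nu^{-2}+E_\nu(t,u,v)=1,
\end{equation}
where $E_\nu$ is a sum of Laurent monomials in $(u,v)$, each multiplied by a positive power of $t$.

At $t=0$, the system \eqref{eq:A}--\eqref{eq:B} is solved by $u_\nu=v_\nu=1$. In the order $u_1,v_1,u_2,v_2,\dots$ its Jacobian there is triangular, with diagonal entries $2$ and $-2$. The implicit function theorem gives a solution for small $t$ with $u_\nu,v_\nu\to1$. This is a critical point in $\mathcal D$. Finally,
\[
\theta_T=2^{-1}\,4^{-(T-pq)}\,2^{-(pq-1)}=\theta,\qquad w_\nu^2/\sigma_\nu\sim t^{10\nu+8-\theta_\nu/2}.\qedhere
\]
\end{proof}

We now pack the $pq^2$ steps into a matrix with $q^2$ rows and $2pq$ columns. Label the blocks by $(\rho,\gamma)\in[p]\times[q]$, and label the $\tau$th step of such a block by $(\rho,\gamma,\tau)$. Then
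\[
\sigma_{\rho\gamma\tau}=\lambda_{\rho\gamma}(y)-\sum_{\tau'\le\tau}y_{\rho\gamma\tau'}^2,
\]
where the initial budget $\lambda_{\rho\gamma}(y)=r_{\rho\gamma1}$ is affine in $y$.

Let $Y$ be a matrix with rows $(\gamma,\tau)\in[q]^2$ and with columns of two kinds, $J_{\rho\gamma}$ and $A_{\rho\tau}$, where $\rho\in[p]$ and $\gamma,\tau\in[q]$. Let $Z$ be a symmetric matrix indexed by these columns. Put $y_{\rho\gamma\tau}:=Y[(\gamma,\tau),J_{\rho\gamma}]$, and impose the linear equations
\begin{equation}\label{eq:lin}
\begin{aligned}
Y[(\gamma',\tau),J_{\rho\gamma}]&=0\quad(\gamma'\ne\gamma),&\qquad Y[(\gamma,\tau'),A_{\rho\tau}]&=0\quad(\tau'\le\tau),\\
Z[J_{\rho\gamma},J_{\rho\gamma'}]&=0\quad(\gamma'\ne\gamma),&Z[J_{\rho\gamma},A_{\rho\tau}]&=w_{\rho\gamma\tau},\\
Z[J_{\rho\gamma},J_{\rho\gamma}]&=\lambda_{\rho\gamma}(y).
\end{aligned}
\end{equation}
All other entries are free. The three families of indices form the support of the matrix multiplication tensor. Consider the problem
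\begin{equation}\label{eq:qmi}
\min\ L(Y,Z):=\sum_{\rho,\tau}Z[A_{\rho\tau},A_{\rho\tau}]-2\sum_\nu c_\nu y_\nu\qquad\text{s.t.}\quad\eqref{eq:lin},\quad Y^\tp Y\preceq Z .
\end{equation}

\begin{lemma}[Packing]\label{lem:pack}
For small $t$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item Problem \eqref{eq:qmi} has optimal solutions, and all of them have $y=y^*$.
\item There is a feasible point with $y=y^*$ and $Y^\tp Y\prec Z$.
\item On the feasible set, $L>-1$ and the sublevel sets of $L$ are compact. The optimal solutions remain bounded as $t\downarrow0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(Y,Z)$ be feasible and fix $\rho,\tau$. Let $Y_\tau$ consist of the rows $(\gamma,\tau')$ of $Y$ with $\tau'\le\tau$. Then $Z-Y_\tau^\tp Y_\tau\succeq0$. By \eqref{eq:lin}, the principal submatrix of this matrix on $J_{\rho1},\dots,J_{\rho q},A_{\rho\tau}$ is
\[
\begin{bmatrix}\diag(\sigma_{\rho\gamma\tau})_\gamma&(w_{\rho\gamma\tau})_\gamma\\(w_{\rho\gamma\tau})_\gamma^\tp&Z[A_{\rho\tau},A_{\rho\tau}]\end{bmatrix}.
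\]
Since $w_{\rho\gamma\tau}\ne0$, we get $\sigma_{\rho\gamma\tau}>0$ and
\begin{equation}\label{eq:schur}
Z[A_{\rho\tau},A_{\rho\tau}]\ge\sum_\gamma w_{\rho\gamma\tau}^2/\sigma_{\rho\gamma\tau}.
\end{equation}
Thus $y\in\mathcal D$ and $L(Y,Z)\ge\Phi(y)$.

Conversely, let $y\in\mathcal D$ and $s\ge0$. Put $\xi_{\rho\gamma\tau}=w_{\rho\gamma\tau}/\sigma_{\rho\gamma\tau}$, and fill the free entries of $Y$ by
\[
Y[(\gamma,\tau'),A_{\rho\tau}]=y_{\rho\gamma\tau'}\,\xi_{\rho\gamma\tau}\qquad(\tau'>\tau).
\]
Let $\Xi$ have rows indexed by the $J$'s and columns by the $A$'s, with $\Xi[J_{\rho\gamma},A_{\rho\tau}]=\xi_{\rho\gamma\tau}$ and zeros elsewhere. Let $\Sigma=\diag(\sigma_{\rho\gamma q})\succ0$, indexed by the $J$'s, and set
\[
Z=Y^\tp Y+\begin{bmatrix}\Sigma&\Sigma\Xi\\\Xi^\tp\Sigma&\Xi^\tp\Sigma\Xi+sI\end{bmatrix}.
\]
The last matrix is positive semidefinite, and positive definite if $s>0$. For $\gamma\ne\gamma'$ the columns $J_{\rho\gamma}$ and $J_{\rho\gamma'}$ of $Y$ have disjoint supports, so $Z[J_{\rho\gamma},J_{\rho\gamma'}]=0$. The identity $\sum_{\tau'>\tau}y_{\rho\gamma\tau'}^2+\sigma_{\rho\gamma q}=\sigma_{\rho\gamma\tau}$ gives
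\[
Z[J_{\rho\gamma},A_{\rho\tau}]=\sigma_{\rho\gamma\tau}\xi_{\rho\gamma\tau}=w_{\rho\gamma\tau},\qquad
Z[A_{\rho\tau},A_{\rho\tau}]=s+\sum_\gamma w_{\rho\gamma\tau}^2/\sigma_{\rho\gamma\tau}.
\]
Likewise $Z[J_{\rho\gamma},J_{\rho\gamma}]=\lambda_{\rho\gamma}(y)$. So $(Y,Z)$ is feasible, and $L(Y,Z)=\Phi(y)$ if $s=0$. With Lemma~\ref{lem:chain}, this proves (a) and (b).

For (c), induction over the blocks shows that $0<\lambda_{\rho\gamma}\le1$ and $|y_\nu|\le1$ on $\mathcal D$. Hence $L\ge-2\sum_\nu t^{6\nu}>-1$. A bound on $L$ bounds the diagonal of $Z$, and therefore $Z$ and $Y$. At an optimal solution \eqref{eq:schur} is an equality, and its right side tends to $0$ by Lemma~\ref{lem:chain}.
\end{proof}

The last two lemmas serve the degree count, which follows a familiar pattern \cite{BM1,NRS}. We use the symmetrized central path equations of \cite{AHO}.

\begin{lemma}\label{lem:conj}
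Suppose that a square polynomial system with coefficients in $\PP_\Z$ has a solution $z$ over $\PP$ at which its Jacobian is nonsingular. Then, for small $t$, it has at least $\ind z$ nonsingular complex solutions.
\end{lemma}
\begin{proof}
Write $z=\Psi(t^{1/N})$, with $N=\ind z$ and $\Psi$ meromorphic at $0$. For small complex $s\ne0$, the point $\Psi(s)$ is a nonsingular solution at $t=s^N$. By minimality of $N$, the germs $\Psi(\zeta s)$ with $\zeta^N=1$ are distinct. They therefore take distinct values for small $s\ne0$.
\end{proof}

\begin{lemma}\label{lem:aho}
Let $S\succ0$, $\mu>0$ and $\Lambda=\mu S^{-1}$. If symmetric matrices $\dot S,\dot\Lambda$ satisfy $\dot S\Lambda+\Lambda\dot S+S\dot\Lambda+\dot\Lambda S=0$, then $\dot\Lambda=-\mu S^{-1}\dot SS^{-1}$. In particular $\inner{\dot S,\dot\Lambda}\le0$.
\end{lemma}
\begin{proof}
We may assume $S=\diag(s_i)$. The equation then reads $(s_i+s_j)\big(\dot\Lambda_{ij}+\mu\dot S_{ij}/(s_is_j)\big)=0$.
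\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Part I. Result (R1).} Let $F(X)$ be the objective of \eqref{eq:ls} plus $\epsilon\norm X^2$. Let $X_{\epsilon,\mu}$ minimize $F(X)-\mu\log\det(I-X^\tp X)$ over the open ball. It is semialgebraic in the data and in $\epsilon,\mu$, since it is the unique critical point there. By the usual convergence of barrier and Tikhonov regularization, $\lim_{\epsilon\downarrow0}\lim_{\mu\downarrow0}X_{\epsilon,\mu}=X(t)$. By Lemma~\ref{lem:reg}, it suffices to bound the index of $X_{\epsilon,\mu}$ when $\epsilon$ and $\mu$ are powers of $t$.

Put $S=I-X^\tp X$ and $\Lambda=\mu S^{-1}$. At $X=X_{\epsilon,\mu}$, the pair $(X,\Lambda)$ solves
\begin{equation}\label{eq:kkt}
\nabla F(X)+2X\Lambda=0,\qquad S\Lambda+\Lambda S=2\mu I.
\end{equation}
This is a square system in $nk+h$ unknowns, where $h=k(k+1)/2$. Let $(\dot X,\dot\Lambda)$ lie in the kernel of its Jacobian, and put $\dot S=-X^\tp\dot X-\dot X^\tp X$. Pairing the first linearized equation with $\dot X$ gives
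\[
\inner{\dot X,\nabla^2F\,\dot X}+2\tr(\dot X\Lambda\dot X^\tp)-\inner{\dot S,\dot\Lambda}=0.
\]
By Lemma~\ref{lem:aho}, all three terms are nonnegative. Since $\nabla^2F\succ0$, we get $\dot X=0$, and then $\dot\Lambda=0$. So the Jacobian is nonsingular.

In $(X,\Lambda)$, the system \eqref{eq:kkt} has $nk$ equations of bidegree at most $(1,1)$ and $h$ equations of bidegree at most $(2,1)$. By the multihomogeneous B\'ezout theorem \cite{MS}, its number of isolated complex solutions is at most the coefficient of $a^{nk}b^h$ in $(a+b)^{nk}(2a+b)^h$. Lemma~\ref{lem:conj} now gives
\[
\ind X\le2^h\binom{nk+h}h\le\Big(2e\big(1+\tfrac{2n}k\big)\Big)^h\le\Big(\frac{17n}k\Big)^h .
\]

\textbf{Part II. Result (R2).} Put $\varphi(Y)=t^{-4T}y_T$ and $\varphi^*=t^{-4T}y_T^*\sim t^\theta$. In Steps 1 and 2, a small $t$ is fixed, so that $0<\varphi^*<1$.

\textbf{Step 1. Embedding in the ball.} Let $\kappa=2pq$. In the first $\kappa$ columns of $X\in\R^{n\times k}$, let $U$ be the first $\kappa$ rows and $V$ the next $q^2$ rows. The entry $X_{nk}$ lies outside these rows and columns. For $\epsilon>0$, put
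\[
Y=\epsilon^{-1}V,\qquad Z=\epsilon^{-2}(2I-U-U^\tp).
\]
Let $E(X)=0$ be the affine system which states that $U=U^\tp$, that \eqref{eq:lin} holds, that $X_{nk}=\varphi(Y)$, and that all entries outside $U$, $V$ and $X_{nk}$ vanish. If $E(X)=0$, then $U=I-\frac12\epsilon^2Z$, and $\norm X_2\le1$ is equivalent to
\begin{equation}\label{eq:eps}
Y^\tp Y+\tfrac14\epsilon^2Z^2\preceq Z,\qquad|\varphi(Y)|\le1.
\end{equation}

Consider the minimization of $L$ subject to \eqref{eq:lin} and \eqref{eq:eps}. Its feasible points are feasible for \eqref{eq:qmi}. Conversely, take the segment from an optimal solution of \eqref{eq:qmi} to the point in Lemma~\ref{lem:pack}(b). Each of its points other than the first satisfies \eqref{eq:eps} for small $\epsilon$. So the optimal values converge to that of \eqref{eq:qmi} as $\epsilon\downarrow0$. By Lemma~\ref{lem:pack}(a) and (c), the values of $\varphi$ at the minimizers converge to $\varphi^*$.

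\textbf{Step 2. A least squares objective.} For $\eta>0$, consider
\begin{equation}\label{eq:pen}
\min\ \norm{E(X)}^2+\eta^2\big(1+L(Y,Z)\big)^2\qquad\text{s.t.}\quad\norm X_2\le1.
\end{equation}
Fix a small $\epsilon$ and let $\eta\downarrow0$. The ball is compact, so every cluster point of minimizers minimizes $(1+L)^2$ over the part of the ball where $E=0$. Since $L>-1$ there, it minimizes $L$. We have thus shown:
\begin{quote}
there is $\epsilon_0>0$ such that for each $\epsilon\in(0,\epsilon_0)$ there is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0)$, every minimizer of \eqref{eq:pen} satisfies $|X_{nk}-\varphi^*|<t$.
\end{quote}

\textbf{Step 3. Polynomial data.} The statement above is first-order and holds for small $t$. By Lemma~\ref{lem:transfer} it holds in $\PP$, where we may take $\epsilon=t^M$ and $\eta=t^{M'}$ with large integers $M$ and $M'$. Transfer back to $\R$, and multiply the objective by an even power of $t$ to clear denominators. We obtain an instance of \eqref{eq:ls} with polynomial data in which every minimizer satisfies $|X_{nk}-\varphi^*|<t$. Since $\varphi^*\sim t^\theta$ and $\theta<1$, this is (R2).

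\textbf{Part III. The estimate \eqref{eq:two}.} The right inequality follows from (R1). For the left one, let $g=\min\{k,\sqrt n\}\ge4$, $q=\lfloor g/4\rfloor$ and $p=\lfloor k/(4q)\rfloor$. Then $p,q\ge1$, $2pq\le k/2$ and $q^2\le n/16$, so (R2) applies and gives $\alpha(n,k)\le\theta$. Moreover $pq\ge k/8$ and $2q-1\ge q\ge g/8$.
\end{proof}

\section{Explicit Exponents of Semidefinite and Quadratically Constrained Programs}\label{sec:other}

\subsection{Semidefinite Programs}
Consider the following problem in a symmetric matrix $W$ of order $d$:
\begin{equation}\label{eq:sdp}
\min\ \inner{C(t),W}\qquad\text{s.t.}\quad\mathcal A(t)W=b(t),\quad W\succeq0.
\end{equation}

\begin{theorem}\label{thm:sdp}
\begin{enumerate}[label=(\alph*)]
\item Suppose that the data are analytic at $0$ and that \eqref{eq:sdp} has an optimal solution for small $t$. Then the solution of least norm has index at most $2^{d(d+1)/2}$.
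\item Let $q\ge1$ and $d=3q^2+1$. There is an instance with polynomial data of degree at most $9q^3+8$ that is strictly feasible and solvable for small $t$. Its optimal solutions remain bounded as $t\downarrow0$, and every choice of them satisfies
\[
W_{dd}(t)\sim t^\theta,\qquad\theta=2^{-(2q^3-q^2)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $F(W)=\inner{C,W}+\epsilon\norm W^2+\eta^{-1}\norm{\mathcal AW-b}^2$, and minimize $F(W)-\mu\log\det W$. Letting first $\mu$, then $\eta$, then $\epsilon$ tend to $0$ recovers the solution of least norm. The minimizer satisfies $\nabla F(W)=\mu W^{-1}$. It therefore solves the $d(d+1)/2$ quadratic equations
\[
W\,\nabla F(W)+\nabla F(W)\,W=2\mu I.
\]
By Lemma~\ref{lem:aho}, any $\dot W$ in the kernel of the Jacobian satisfies $\inner{\dot W,\nabla^2F\,\dot W}\le0$, so $\dot W=0$. The claim follows from Lemmas~\ref{lem:reg} and~\ref{lem:conj} and B\'ezout's theorem.

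(b) Take $p=q$ in \eqref{eq:qmi}, so that $T=q^3$. Require $W$ to have the form
\[
W=\begin{bmatrix}I&Y&0\\Y^\tp&Z&0\\0&0&x\end{bmatrix},\qquad t^{4T}x=y_T,
\]
impose \eqref{eq:lin}, and minimize $L$. The order is $q^2+2q^2+1$, and $W\succeq0$ means that $Y^\tp Y\preceq Z$ and $x\ge0$. Since $y^*_T>0$, all claims follow from Lemmas~\ref{lem:chain} and~\ref{lem:pack}.
\end{proof}

For instance, at order $28$ the exponent in (b) is $2^{-45}$, while that of Sturm's error bound is $2^{-27}$.

\subsection{Scalar Quadratic Constraints}
We now show that the effect disappears when the multipliers are scalars. Consider
\begin{equation}\label{eq:qcqp}
\min\ g_0(x)\qquad\text{s.t.}\quad g_i(x)\le0\quad(i\in[m]),\qquad Bx\le c.
\end{equation}
All coefficients are analytic at $t=0$, and $g_0,\dots,g_m$ are convex polynomials of degree at most two in $x$ for small $t$. The numbers of variables and of linear constraints are arbitrary. Let $\mathcal N_m$ be the set of all divisors of the integers
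\begin{equation}\label{eq:mers}
2^a\prod_{j=1}^r(2^{\ell_j}-1),\qquad a,r\ge0,\quad\ell_j\ge2,\quad a+\sum_{j=1}^r(\ell_j-1)\le m.
\end{equation}
Thus $\mathcal N_1=\{1,2,3\}$ and $\mathcal N_2=\{1,2,3,4,6,7,9\}$. Since $2^\ell-1\le3^{\ell-1}$ for $\ell\ge2$, we have $\max\mathcal N_m=3^m$.

\begin{theorem}\label{thm:qcqp}
\begin{enumerate}[label=(\alph*)]
\item If \eqref{eq:qcqp} has an optimal solution for small $t$, then the index of its solution of least norm lies in $\mathcal N_m$. No constraint qualification is needed.
\item Every element of $\mathcal N_m$ is the index of the unique solution of some instance with polynomial data.
\item For $m\ge1$, there is a least squares problem over a product of $m$ unit discs, with polynomial data, whose unique solution has exponent $3^{-m}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Part I. Proof of (a).} Add $\epsilon\norm x^2$ to $g_0$, and replace $g_i$ by $g_i-\eta$ for $i\in[m]$. Letting first $\eta$ and then $\epsilon$ tend to $0$ recovers the solution of least norm. By Lemma~\ref{lem:reg}, we may therefore assume that the data lie in $\PP_\Z$, that $g_0$ is strongly convex, and that some feasible point satisfies all the constraints $g_i\le0$ strictly.

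By \cite[Theorem~28.2]{Roc} and Lemma~\ref{lem:transfer}, the solution $x$ has multipliers $\lambda_i\ge0$ in $\PP$. Put $\lambda_0=1$ and $\mathcal I=\{i:\lambda_i>0\}$. Diagonalize the quadratic part of $g_i$ over $\PP_\Z$ as $\sum_jd_{ij}\,l_{ij}(x)^2$, with $d_{ij}>0$ and linear forms $l_{ij}$.

Fix a group $\Gamma=\frac1N\Z$, and write $\bar e$ for the class of $e\in\Q$ in $\Q/\Gamma$. Let
\[
\mathcal C_\Gamma=\{\overline{\ord\lambda_i}:i\in\mathcal I\}.
\]
Suppose that some entry of $x$ is not in $\PP_\Gamma$. We shall enlarge $\Gamma$ in a way that merges elements of $\mathcal C_\Gamma$.

\textbf{Step 1. An identity.} For $z\in\PP$ and $\beta\in\Q/\Gamma$, let $z^{[\beta]}$ be the part of $z$ whose exponents lie in $\beta$. The map $z\mapsto z^{[\beta]}$ is $\PP_\Gamma$-linear. Put $h=x-x^{[0]}\ne0$ and $h_{ij}=l_{ij}(h)$, so that $h_{ij}^{[0]}=0$.

Let $\beta\ne0$. Expanding $g_i$ at $x^{[0]}$ gives
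\[
\nabla g_i(x)^\tp h^{[\beta]}=g_i(x)^{[\beta]}+\sum_jd_{ij}\big(2h_{ij}h_{ij}^{[\beta]}-(h_{ij}^2)^{[\beta]}\big).
\]
Every row of $B$ that is active at $x$ annihilates $h^{[\beta]}=x^{[\beta]}$. The optimality conditions therefore give $\sum_{i\in\mathcal I}\lambda_i\nabla g_i(x)^\tp h^{[\beta]}=0$. Since $g_i(x)=0$ for $i\in\mathcal I\setminus\{0\}$, we obtain
\begin{equation}\label{eq:id}
g_0(x)^{[\beta]}=\sum_{i\in\mathcal I}\sum_j\lambda_id_{ij}\big((h_{ij}^2)^{[\beta]}-2h_{ij}h_{ij}^{[\beta]}\big).
\end{equation}

\textbf{Step 2. Leading terms.} Let $e$ be the least order of the products $\lambda_id_{ij}h_{ij}^2$ with $i\in\mathcal I$. It is finite because $g_0$ is strongly convex. For $\beta\in\Q/\Gamma$, let $\omega(\beta)\ge0$ be the sum of the leading coefficients of those products of order $e$ for which $\overline{\ord h_{ij}}=\beta$. The support $\Omega$ of $\omega$ is finite and nonempty, and $0\notin\Omega$. From the definition of $\omega$,
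\begin{equation}\label{eq:class}
\bar e-2\beta\in\mathcal C_\Gamma\qquad\text{for all }\beta\in\Omega.
\end{equation}
The left side of \eqref{eq:id} contains no term $t^e$ unless $\beta=\bar e$. Comparing coefficients of $t^e$ gives
\begin{equation}\label{eq:double}
2\omega(\beta)=\sum_{\beta':\,2\beta'=\beta}\omega(\beta')\qquad\text{for all }\beta\notin\{0,\bar e\}.
\end{equation}

If $\bar e\notin\Omega$, summing \eqref{eq:double} over $\Omega$ gives $2\sum\omega\le\sum\omega$, which is impossible. So $\bar e\in\Omega$, and $\bar e\ne0$. Let $\mathcal O=\{\bar e,2\bar e,4\bar e,\dots\}$. By \eqref{eq:double} and induction, every nonzero element of $\mathcal O$ lies in $\Omega$. Each element of $\mathcal O$ is either $\bar e$ or twice a nonzero element of $\mathcal O$. Hence \eqref{eq:class} and $\lambda_0=1$ show that $\bar e-\mathcal O\subseteq\mathcal C_\Gamma$.

\textbf{Step 3. Counting.} Let $\bar e$ have order $2^ab>1$ with $b$ odd, and let $\ell\ge1$ be least with $b\mid2^\ell-1$. Then $|\mathcal O|=a+\ell\ge2$. Replace $\Gamma$ by $\Gamma+\Z e$. This multiplies $[\Gamma:\Z]$ by a divisor of $2^a(2^\ell-1)$. It also merges all of $\bar e-\mathcal O$ into one class, so it lowers $|\mathcal C_\Gamma|$ by at least $a+\ell-1\ge1$.

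Start from $\Gamma=\Z$, where $|\mathcal C_\Gamma|\le m+1$, and repeat. Since $|\mathcal C_\Gamma|\ge1$, the process stops. At that point $x$ has its entries in $\PP_\Gamma$, and $[\Gamma:\Z]$ divides a number \eqref{eq:mers}.

\textbf{Part II. Proof of (b).} Let $N$ divide the number $M$ in \eqref{eq:mers}, and put $n_j=2^{\ell_j}-1$. The $a$ constraints $z_i^2\le z_{i-1}$, with $z_0=t$, confine $y_0:=z_a$ to a subset of $[-1,1]$ whose largest element is $t^{2^{-a}}$. For each $j\in[r]$, a similar chain of $\ell_j-1$ constraints expresses $\zeta_j\ge y_j^{2^{\ell_j-1}}$. We minimize
\[
-y_0+\sum_{j=1}^r\Big(\frac{t^{4j}}{n_j+1}\zeta_j^2+\frac{t^{4j-2}}2(y_{j-1}-t^2y_j)^2\Big).
\]
At the optimum $\zeta_j^2=y_j^{n_j+1}$. For fixed $y_0$, the resulting function is strictly convex and coercive in $y_1,\dots,y_r$. Its minimizer satisfies
\[
y_j^{n_j}=y_{j-1}-t^2y_j-t^2(y_j-t^2y_{j+1}),
\]
where the last bracket is absent for $j=r$. The equation at the largest $|y_j|$ shows that all $|y_j|\le2$ for small $t$.

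The derivative in $y_0$ is then $-1+O(t^2)$. So $y_0=t^{2^{-a}}$, all the constraints are active, and the solution is unique. From $y_j^{n_j}=y_{j-1}+O(t^2)$ we get $y_r\sim t^{1/M}$. The index $N'$ of the solution is therefore a multiple of $N$. Substituting $t^{N'/N}$ for $t$ makes it equal to $N$.

\textbf{Part III. Proof of (c).} With $y_0=t$, we minimize
\[
\sum_{j=1}^m\big(t^{4j}(1-\xi_j)^2+t^{4j-2}(y_{j-1}-t^2y_j)^2\big)\qquad\text{s.t.}\quad y_j^2+\xi_j^2\le1\quad(j\in[m]).
\]
At the optimum $\xi_j=(1-y_j^2)^{1/2}$. The derivative $\psi$ of $y\mapsto(1-(1-y^2)^{1/2})^2$ is strictly increasing and unbounded at $\pm1$, and $\psi(y)=y^3+O(y^5)$. The solution is thus unique, and it satisfies $\psi(y_j)=2y_{j-1}+O(t^2)$. By induction, $y_j$ has order $3^{-j}$.
\end{proof}

\begin{remark}
In a separable least squares problem with an analytic model, the linear subproblem along an analytic search curve has analytic data. Suppose that its unknown is an $n\times k$ matrix. Then the solution of least norm is H\"older continuous on each side of any point of the curve, whatever happens to the rank, although it may jump at that point. The exponent is at least $\frac13$ under a bound on the Frobenius norm, and at least $3^{-k}$ under bounds on the column norms. Under a bound on the spectral norm it can be as small as in Theorem~\ref{thm:main}.
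\end{remark}

\section{Conclusion}\label{sec:con}

Along analytic curves of data, scalar and matrix constraints behave differently. Scalar quadratic constraints contribute at most a factor $3$ each to the index. A single spectral norm constraint on $k$ columns can contribute $2^{\Omega(k^2)}$, and a semidefinite constraint of order $d$ can contribute $2^{\Omega(d^{3/2})}$. Error bounds see neither effect.

Two gaps remain. For $k^2\le n\le k^{O(1)}$, the two sides of \eqref{eq:two} differ by a factor of order $\log k$, and for $k\ge2$ we do not know whether $\alpha(n,k)$ stays away from $0$ as $n\to\infty$. For semidefinite programs, we have placed the logarithm of the worst index only between constant multiples of $d^{3/2}$ and $d^2$. Our slow examples use data of high degree in $t$, and they give no lower bound for central paths.

\end{document}
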